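\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\h}{\boldsymbol{h}}

\title{A Short Proof of the Convergence of Tsetlin Machines\\ for the XOR Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tsetlin Machine (TM) learns conjunctive clauses by moving bounded counters up and down at random. Jiao, Zhang, Granmo, and Abeyrathna showed, through a long enumeration of transitions, that a TM with $m$ clauses almost surely learns XOR when its hyper-parameter $T$ is at most $m/2$. In this article, we derive their theorem from one observation: until XOR has been learnt, a fixed linear function of the counters can increase in the next step. Checking this takes two cases, one for each type of feedback. The proof covers any number of automaton states and any initial state. It also shows that the surplus clauses cannot spoil the final output.
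\end{abstract}

\section{Introduction}

The Tsetlin Machine (TM) \cite{granmo} is a classifier in which conjunctive clauses vote on a Boolean input. Whether a literal belongs to a clause is decided by a Tsetlin Automaton (TA) \cite{tsetlin}. Training is hard to analyze because the TAs are coupled in two ways. The feedback to a TA depends on the value of its whole clause, and the chance that the clause gets feedback depends on the votes of all clauses.

The one-bit operators were analyzed in \cite{unary}. The work closest to ours is that of Jiao, Zhang, Granmo, and Abeyrathna \cite{xor}, whose main result, Theorem~2, says that $m$ clauses almost surely learn the two sub-patterns of XOR if the voting target $T$ satisfies $T\le m/2$. They first treat a two-clause machine by numerically taking powers of a $256\times256$ matrix. For the general machine they use five lemmas. These study one sub-pattern at a time, by freezing three TAs of a clause and listing the moves of the fourth, and then argue that $T$ blocks the samples of a sub-pattern once it is learnt. The freezing method was later applied to AND and OR \cite{andor} and to XOR with a limit on clause size \cite{concise}. Belaid et al.\ \cite{pcl} learn conjunctions of any length, but with a modified algorithm in which the TAs are decoupled. Zhang, Jiao, and Granmo \cite{kbits} treat noisy data and $k$-bit inputs. Their abstract, on which our account of that work rests, lists XOR among the cases settled earlier.

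\textbf{Paper Contributions.} We give a short, self-contained proof of both theorems of \cite{xor}. We attach one sub-pattern to each clause, give its two literals weight $2$ and the other two literals weight $-1$, and add up the weighted TA states. A vote on a negative input lets Type~II feedback raise this sum, and a shortage of votes on a positive input lets Type~I feedback raise it. The sum is bounded, and convergence follows. No enumeration of clause configurations, training on a single sub-pattern, recurrence argument, or machine computation is needed.

Two classical ideas are behind the proof. Measuring progress by an inner product with a fixed solution comes from the perceptron convergence theorem \cite{block,novikoff}. (The perceptron has been compared with the TM before, in connection with learnable clause weights \cite{sharma}.) Asking only that a potential \emph{can} increase comes from the theory of weakly acyclic games \cite{young,marden}. What we add is a choice of weights for which these ideas apply to the TA states.

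\textbf{Paper Organization.} Section~\ref{sec:review} defines the machine and its training. Section~\ref{sec:proof} states and proves the convergence theorems, and Section~\ref{sec:conclusions} concludes. The appendix carries the proof over to other Boolean functions.

\section{Review of the Tsetlin Machine}\label{sec:review}

We use the model of \cite{xor}, that is, the voting architecture with clauses of positive polarity.

\subsection{Tsetlin Automata}

A TA has a state $h\in\{1,\dots,2N\}$, where $N\ge1$. We number the states so that its action is ``Exclude'' for $h\le N$ and ``Include'' for $h>N$. A reward for Include or a penalty for Exclude moves the TA \emph{up}, to $\min(h+1,2N)$. A penalty for Include or a reward for Exclude moves it \emph{down}, to $\max(h-1,1)$.

\subsection{Tsetlin Machines}

An input is a pair $\X=(x_1,x_2)\in\{0,1\}^2$, and the literals are $x_1,\neg x_1,x_2,\neg x_2$. Exactly two literals are false on each input. The machine has clauses $C_1,\dots,C_m$, and one TA, with state $h_{j,\ell}$, for each clause $C_j$ and literal $\ell$. The clause $C_j$ is the conjunction of the literals with $h_{j,\ell}>N$. An empty clause has value $1$ in training and $0$ in testing. We say that $C_j$ \emph{fires} on $\X$ if $C_j(\X)=1$, and we write
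\[
f(\X)=\sum_{j=1}^m C_j(\X)
\]
for the number of votes. Both refer to training values unless we say otherwise. In testing, the machine outputs $1$ exactly when the number of votes is at least a threshold $Th$.

\subsection{The Training Process for XOR}

Training has two hyper-parameters, an integer $T\ge1$ and a real number $s>1$. In each step, an input $\X$ is drawn, independently of the past, from a fixed distribution $P$ that gives all four inputs positive probability. The inputs $(0,1)$ and $(1,0)$ have label $1$ and are called \emph{positive}. The inputs $(0,0)$ and $(1,1)$ have label $0$ and are called \emph{negative}. The \emph{sub-patterns} of XOR are $\neg x_1\wedge x_2$ and $x_1\wedge\neg x_2$.

If $\X$ is positive, each clause independently receives Type~I feedback with probability $u_1$. If $\X$ is negative, each clause independently receives Type~II feedback with probability $u_2$. Here
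\begin{equation}\label{eq:u}
u_1=\frac{T-\min(T,f(\X))}{2T}\in\Bigl[0,\frac12\Bigr],
\qquad
u_2=\frac{T+\min(T,f(\X))}{2T}\in\Bigl[\frac12,1\Bigr].
\end{equation}
In a clause that receives feedback, the four TAs move independently according to Table~\ref{tab:feedback}, which restates Tables~1 and~2 of \cite{xor} in terms of up and down moves. The other clauses stay as they are. Thus the state $\h=(h_{j,\ell})$ of the machine is a finite, time-homogeneous Markov chain.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Values on $\X$ & Type I feedback & Type II feedback\\
\midrule
clause $1$, literal $1$ & up with probability $(s-1)/s$ & no move\\
clause $1$, literal $0$ & down with probability $1/s$ & up with probability $1$\\
clause $0$, any literal & down with probability $1/s$ & no move\\
\bottomrule
\end{tabular}
\caption{Moves of a TA whose clause receives feedback. With the remaining probability, the TA keeps its state.}
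\label{tab:feedback}
\end{table}

\section{Proof of Convergence for XOR}\label{sec:proof}

Subsection~\ref{sec:simple} states the result for the smallest machine and explains the idea. Subsection~\ref{sec:general} contains the proof for all machines and does not rely on Subsection~\ref{sec:simple}.

\subsection{The Structure with Two Clauses and Two TA States}\label{sec:simple}

\begin{theorem}\label{thm:simple}
Let $m=2$ and $T=N=1$. Almost surely, the TM is absorbed in finite time in one of the two states with $\{C_1,C_2\}=\{\neg x_1\wedge x_2,\ x_1\wedge\neg x_2\}$.
\end{theorem}

This is a special case of Theorem~\ref{thm:main} below. To see where the proof comes from, suppose that $C_1$ is empty and that we would like it to become $\neg x_1\wedge x_2$. Type~II feedback on $(0,0)$ raises the wanted literal $x_2$, but it also raises the unwanted literal $x_1$. Type~I feedback on $(0,1)$, when it is not blocked, may then lower $x_1$ alone. Both steps count as progress if wanted literals have weight $2$ and unwanted ones have weight $-1$.

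\subsection{Structures with Any Number of Clauses and TA States}\label{sec:general}

Call a state of the machine \emph{solved} if
\begin{equation}\label{eq:solved}
f(\X)\ge T\ \text{ for every positive }\X,
\qquad
f(\X)=0\ \text{ for every negative }\X.
\end{equation}
Attach to each clause $C_j$, once and for all, the literals of one sub-pattern:
\[
R_j=\{\neg x_1,x_2\}\ \text{ for } j\le T,
\qquad
R_j=\{x_1,\neg x_2\}\ \text{ for } j>T.
\]
The \emph{potential} of a state is
\begin{equation}\label{eq:phi}
\Phi(\h)=\sum_{j=1}^m\Bigl(2\sum_{\ell\in R_j}h_{j,\ell}-\sum_{\ell\notin R_j}h_{j,\ell}\Bigr).
\end{equation}
The analysis consists of two lemmas and the main theorem.

\begin{lemma}\label{lem:solved}
Every solved state is absorbing. In such a state, each sub-pattern equals at least $T$ of the clauses, and each clause that is not a sub-pattern is identically $0$.
\end{lemma}

\begin{lemma}\label{lem:step}
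Let $T\le m/2$. Every unsolved state has a transition of positive probability that raises $\Phi$ by at least $1$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $T\le m/2$. For every $N\ge1$ and every initial state, the TM almost surely reaches a solved state in finite time and stays in it forever. From then on, each sub-pattern of XOR equals at least $T$ of the clauses, and the output is $x_1\oplus x_2$ for every threshold $0<Th\le T$.
\end{theorem}

Lemma~\ref{lem:solved} says that solved states are final and correct. Lemma~\ref{lem:step} says that they can be reached from everywhere, since $\Phi$ cannot rise forever. In a finite chain, these two facts give Theorem~\ref{thm:main}.

\subsubsection{Proof of Lemma~\ref{lem:solved}}

\begin{proof}
In a solved state, a positive input gives $u_1=0$. A negative input fires no clause, so Type~II feedback moves no TA. Hence the state is absorbing.

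Consider a clause that is not identically $0$. If it did not mention some variable, it would fire on two inputs that differ only in that variable, and one of these is negative. So it contains exactly one literal of each variable and fires on exactly one input. That input is positive, so the clause is a sub-pattern. Consequently $f(0,1)$ and $f(1,0)$ count the copies of the two sub-patterns, and both counts are at least $T$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
At least one of the two conditions in \eqref{eq:solved} fails.

\medskip\noindent\textbf{Case 1: some negative $\X$ has $f(\X)>0$.}
With probability $P(\X)u_2^m>0$, the input is $\X$ and all clauses receive Type~II feedback. Clauses that do not fire are unchanged. In each firing clause $C_j$, the two literals that are false on $\X$ are excluded, so their states are below $2N$ and both rise by $1$. At least one of these literals lies in $R_j$, because a sub-pattern is false on every negative input. The $j$th term of $\Phi$ therefore gains at least $2-1=1$. Some clause fires, so $\Phi$ rises by at least $1$.

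\medskip\noindent\textbf{Case 2: some positive $\X$ has $f(\X)<T$.}
Since $m\ge2T$, there are at least $T$ indices $j$ for which all literals of $R_j$ are true on $\X$. Fewer than $T$ clauses fire, so $C_j(\X)=0$ for one such $j$. This clause includes a literal $\ell$ that is false on $\X$. Then $\ell\notin R_j$ and $h_{j,\ell}>N\ge1$. By \eqref{eq:u}, $0<u_1\le1/2$. Hence, with probability
\[
P(\X)\,u_1(1-u_1)^{m-1}\,\frac1s\Bigl(\frac{s-1}{s}\Bigr)^{3}>0,
\]
the input is $\X$, only $C_j$ receives feedback, and only the TA of $\ell$ moves. Its state falls by $1$, so $\Phi$ rises by $1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Choose a transition as in Lemma~\ref{lem:step} for each of the finitely many unsolved states, and let $\varepsilon>0$ be the least of their probabilities. Any two values of $\Phi$ differ by at most $D=6m(2N-1)$. From any state, the chosen transitions therefore lead to a solved state in at most $D$ steps, and the chain follows them with probability at least $\varepsilon^D$. Let $\tau$ be the first time at which the state is solved. By the Markov property,
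\[
\Pr(\tau>nD)\le(1-\varepsilon^D)^n\longrightarrow0\qquad(n\to\infty),
\]
so $\tau$ is almost surely finite. By Lemma~\ref{lem:solved}, the state never changes after time $\tau$, and the clauses have the stated form. None of them is empty, so the votes in testing are the same as in training. By \eqref{eq:solved}, the output is XOR whenever $0<Th\le T$.
\end{proof}

Note that $\Phi$ may decrease during training, and that $C_j$ need not end up with the literals in $R_j$. The sets $R_j$ serve only to exhibit a path to \emph{some} solved state. This is why we never have to track which clauses have learnt which sub-pattern, or to protect them from the samples of the other one.

\begin{remark}
In \cite{xor}, the proof of Theorem~2 is followed by a warning that the $m-2T$ surplus clauses might together produce a wrong output. By Theorem~\ref{thm:main}, this can happen only during an almost surely finite initial period. After it, no clause fires on a negative input.
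\end{remark}

\begin{remark}
Neither $T\le m/2$ nor $s>1$ can be dropped. If $T>m/2$, then Lemma~\ref{lem:solved} shows that there is no solved state. The condition $s>1$ is left implicit in \cite{xor}, and the only other value for which Table~\ref{tab:feedback} makes sense is $s=1$. Take $s=T=1$ and start all TAs in the same Exclude state. Type~I feedback is then given only when no clause fires, and it moves all four TAs of a clause down. Type~II feedback moves the TAs of $x_1$ and $x_2$ together or not at all. So $h_{j,x_1}=h_{j,x_2}$ at all times, and no clause ever becomes a sub-pattern.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have proved that a TM with $T\le m/2$ learns XOR almost surely and in finite time, from any initial state. The reason is that each of the two kinds of voting error allows a step that raises the same bounded linear function of the TA states. The condition on $T$ enters once, in the counting argument that finds a clause to correct. The resulting bound on the learning time is very large, and we make no claim that it reflects the true speed of training.

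\appendix
\section{Appendix: Other Boolean Functions}

This appendix is not needed for Theorems~\ref{thm:simple} and~\ref{thm:main}. Convergence results for more than two bits appear in \cite{kbits}, and we claim no priority for the statement below. We include it to show that the proof does not grow with the number of bits.

Let the inputs be drawn independently from any distribution on $\{0,1\}^k$, so that each clause has $2k$ TAs. Keep the training rules of Section~\ref{sec:review}, and read \eqref{eq:solved} as a condition on the inputs of positive probability.

\begin{theorem}
Suppose that the labels are given by a disjunction of $e\ge1$ conjunctions of literals, and that $T\le m/e$. From every initial state, the TM is almost surely absorbed in a solved state in finite time.
\end{theorem}

\begin{proof}
Solved states are absorbing, by the first paragraph of the proof of Lemma~\ref{lem:solved}. Let each $R_j$ be the set of literals of one of the $e$ conjunctions, using each conjunction at least $T$ times. In \eqref{eq:phi}, replace the weight $2$ by $k$.

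We check the two cases of Lemma~\ref{lem:step}. In Case~1, a firing clause $C_j$ raises the states of the $k$ literals that are false on $\X$. A negative input satisfies none of the conjunctions, so at least one of these literals is in $R_j$, and the gain is at least $k-(k-1)=1$. In Case~2, the positive input satisfies some conjunction, so there are again at least $T$ indices $j$ for which all of $R_j$ is true. The rest of that case is the same, with the exponent $3$ replaced by $2k-1$. The estimate for $\tau$ in the proof of Theorem~\ref{thm:main} now holds with $D=2k^2m(2N-1)$.
\end{proof}

\end{document}
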